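# When Can Assistance Be Made Binding? A Characterization of Reciprocity in Assisted Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Entities that observe different features of the same objects can improve each other's predictions. Parallel assisted learning (PAL) was proposed so that none of them could receive such help without giving it. At prediction time, however, there are no labels, and an entity may fabricate its contribution. When can any protocol prevent this? We give a necessary and sufficient condition for squared loss and a long stream of independent objects. We assume a known feature distribution with a joint density, known square-integrable regression functions, and that every coalition needs outside features. Near-oracle assistance can be made binding exactly when the outsiders' tasks depend on each coalition's features only through its *belief* about their features and the *question* that its own tasks ask of them. The condition is necessary even with a trusted mediator. It is sufficient with private and broadcast channels alone, without payments, cryptography, or an honest majority, by a protocol that shows each queried object's features to one entity. For two entities with finite alphabets, the worst-case tradeoff between a cheater's loss and its victim's loss is a square-root law. For two entities with additive models, we determine the enforceable gain exactly. In the simulated regression example used to illustrate PAL, one entity can withhold 65% of the other's potential gain at no cost under every protocol.

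**Index Terms**—Assisted learning, free riding, non-cooperative computation, reciprocity, vertically partitioned data.

## I. INTRODUCTION

Organizations often hold complementary features of one population while pursuing different prediction tasks. Each would benefit from the others' features, but competitors would rather be helped than help. Wang, Zhang, Hong, Yang, and Ding [1] asked how receiving assistance could be tied to providing it. Their method, PAL, blends the entities' tasks so that each needs the other's messages to decode its prediction. They proved that, under an additive model and regularity conditions, entities that follow PAL attain the accuracy of centralized learning. The binding property was argued informally.

The difficulty is in the prediction stage. An entity can run any protocol faithfully on counterfeit features, and then use its true features to correct the prediction it receives. There is no label to expose the counterfeit, and secure computation does not check that inputs are genuine. This leads to the question studied here. *For which data and tasks does some protocol force an entity that predicts well to let the others predict well?*

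We show that there are exactly two sources of such leverage. First, an entity's features determine its belief about the others' features, and false beliefs are detected over many objects. Second, its features determine what it needs to know about the others' features, and a false question receives a less useful answer. Everything else can be counterfeited for free. Two examples, worked out in Section III, show the consequences.

*Example 1:* Two entities hold three and two coordinates of a correlated Gaussian vector and have linear tasks, as in the first simulation of [1]. Although neighboring coordinates have correlation 0.9, no protocol can bind them to near-oracle assistance.

*Example 2:* Two entities hold independent Gaussian scores, and both want a function of the sum. They cannot be bound if the function is a sigmoid, but they can if it is the positive part.

### A. Contributions

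We obtain three results for a known distribution and known tasks, under Assumptions 1 and 2 below.

- We characterize the tasks that can be bound, for any number of entities and against every coalition (Theorem 1). When the condition fails, a mediator does not help. When it holds, a protocol with no trusted party withstands computationally unbounded cheaters.
- For two entities with finite alphabets that satisfy the condition, and any $\eta>0$, some protocol limits a cheater with excess risk at most $\eta$ to inflicting $O(\sqrt\eta)$ asymptotically. The square root cannot be improved in general, whereas a mediator achieves $O(\eta)$ (Theorem 2).
- For two entities with additive tasks, we find the gain that can be enforced and show that it can be exchanged one for one. For Gaussian linear models, one real number in each direction per object suffices, apart from a stop signal (Theorem 3).

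### B. Related Work

The guarantees of assisted learning [1], [2] and collaborative prediction [3] assume that entities follow the protocol. Incentives have been introduced through prices [4], and incentive design for label-free collaborative inference is listed as open in [5]. Mechanisms that pay in data typically assume that data cannot be forged [6] or that contracts are enforced [7].

The closest predecessor is the non-cooperative computation of Shoham and Tennenholtz [8]. Their agents report to a trusted center, and prefer first to learn the answer and second to keep it from others. They characterize the Boolean functions for which truthful reporting on a single instance is an equilibrium. The attack of lying and then correcting the answer is theirs. Halpern and Teague [9] remove the center for such functions using cryptography and at least three agents. We allow different real-valued tasks, general correlated features, and coalitions. Our condition also differs: AND fails their one-instance criterion but can be bound over a stream. Rosenberg, Solan, and Vieille [10] study unmediated exchange about states drawn once, where signaling is costly.

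Our belief is a minimal sufficient statistic. For finite alphabets, this statistic is known to be exactly what a receiver with side information can robustly recover from one untrusted sender; see [11], which also treats many senders. Those senders have no tasks and receive nothing. Here a sender's own task adds leverage, while the assistance it receives reveals the side information needed to check it.

We borrow scoring against a peer's data from [12], monitoring of cumulative behavior from [13], [14], and secret random tests of a monitor from [15]. Our lower bound follows the posterior through a protocol for AND, as in [16].

Section II gives the formulation, protocol, and theorems. Section III treats the examples, and Section IV concludes. Proofs are in the appendices.

## II. GENERAL DESCRIPTION OF BINDING ASSISTANCE

### A. Notation

The entities are indexed by $I=\{1,\dots,m\}$, $m\ge2$. An object has features $X=(X_1,\dots,X_m)\sim P$ in standard Borel spaces, and entity $i$ observes $X_i$. Its task is the oracle regression function $f_i(X)=\mathbb E(y_i\mid X)$. A *coalition* is a nonempty proper subset $C\subset I$, and $H=I\setminus C$. We write $X_C$ and $f_C$ for subvectors. The excess risk of $C$ without assistance is
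$$G_C=\mathbb E\|f_C-\mathbb E(f_C\mid X_C)\|^2 .$$
When $m=2$, we call the entities A and B and use subscripts $a,b$. For a measure $Q$, we write $Qh=\int h\,dQ$.

### B. Problem Formulation

*Assumption 1:* $P$ has a density with respect to the product of its marginals, and each $f_i$ is square integrable. Protocols may depend on $P$ and $f$.

*Assumption 2:* $G_C>0$ for every coalition $C$.

The density condition covers finite alphabets and nondegenerate Gaussians. Assumption 2 excludes a coalition that needs nothing and can simply leave.

Independent objects $X^{(1)},\dots,X^{(N)}$ arrive one at a time, and their labels are never observed. The entities exchange finitely many messages about each object and then predict. They may also talk after predicting and before the next arrival.

A *plain* protocol uses private coins, private channels, and broadcast, with one speaker at a time in a publicly determined order. A *mediated* protocol also has a trusted party that observes no features directly. Missing or malformed messages are read as fixed defaults. The average excess risk of entity $i$ is
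$$R_i=\frac1N\sum_{n=1}^N\mathbb E\big(\hat y_i^{(n)}-f_i(X^{(n)})\big)^2,\qquad R_C=\sum_{i\in C}R_i .$$

A deviating coalition pools its information and uses any strategy, while the members of $H$ follow the protocol. A *scheme* is a sequence of protocols indexed by $N$. It is *accurate* if $R_I\to0$ when everyone is honest. All $o(1)$ terms refer to $N\to\infty$ and are uniform over strategies.

*Definition 1:* The tasks are *bindable* if, for every $\delta>0$, there are $\eta>0$ and an accurate scheme such that, for all large $N$, every strategy of every coalition with $R_C\le\eta$ has $R_H\le\delta$.

### C. Unilateral Assistance: Beliefs and Questions

Fix a coalition and write $U=X_C$ and $V=X_H$. Its *belief* at $u$ is the conditional law $S_C(u)=P_u$ of $V$ given $U=u$. Its *question* at $u$ is the $\sigma$-field generated by $v\mapsto f_C(u,v)$, up to $P_u$-null sets. We represent the question by the conditional expectation $\Pi_u$ onto this $\sigma$-field in $L^2(P_u)$. For finite alphabets, it is the partition of the support of $P_u$ into level sets of $f_C(u,\cdot)$. The values taken on those sets play no role.

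The coalition's *profile* is
$$T_C(u)=(P_u,\Pi_u).$$
Appendix A shows that it is measurable.

Consider first assistance in one direction. In a *query*, the coalition uses $U$ and private coins to choose a report $\hat U$. It is told $f_C(\hat U,V)$ and forms a prediction $\hat y$, with error $\rho=\mathbb E\|\hat y-f_C(U,V)\|^2$. The following lemma says that misreporting the profile either hurts the coalition or raises a score that the others can observe.

*Lemma 1:* Under Assumption 1, let $q$ be a finite-valued function of $T_C$, and let $\gamma>0$. There are $\kappa_0<\infty$ and a bounded function $s\ge0$ such that every query satisfies
$$\mathbb P\{q(\hat U)\ne q(U)\}\le\gamma+\kappa_0\rho+\mathbb Es(\hat U,V)-\mathbb Es(U,V).\tag{1}$$
If $q$ is a function of $S_C$, one can take $\kappa_0=0$.

### D. From Unilateral Queries to Mutual Binding

Lemma 1 requires an honest respondent whose features are hidden. Without a mediator, one entity must respond, and it has then seen the others' reports. Algorithm 1 resolves this circularity. It uses quantizers $q_i$ with values in $\{1,\dots,K\}$ and two small probabilities $t$ and $p$. Appendix B specifies these parameters and the scores.

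---

**Algorithm 1: Binding Assisted Prediction**

For each object, until some entity announces a stop:

1. *Preview.* Each entity $i$ draws a secret flag $\xi_i\sim\mathrm{Bernoulli}(t)$. It broadcasts $M_i=q_i(X_i)$ if $\xi_i=0$, and a uniformly random symbol otherwise.
2. *Choice of hub.* In the order $1,\dots,m$, entity $i$ publicly volunteers with probability $p_i$, where $p_1=\dots=p_{m-1}=p$ and $p_m=1$. The first volunteer is the hub.
3. *Report.* Each entity privately sends $(X_i,\xi_i)$ to the hub.
4. *Answer.* After receiving all reports, the hub evaluates $f_i$ on them and privately sends the value to entity $i$, for each $i$. That entity clips the value to a fixed interval and uses it as its prediction.
5. *Ledger.* After the predictions, each entity adds each of its scores, minus that score's mean under honest play, to a running total. If a total exceeds $N^{2/3}$, it broadcasts a stop before the next object arrives.

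After a stop, entity $i$ predicts $\mathbb E(f_i\mid X_i)$ on its own.

---

*Intuitive explanations:* The previews approximately determine every prediction, so a hub whose answers stray from them is caught. A coalition could instead falsify its previews, but it must do so before knowing whether an honest entity will be the hub. If one is, the reports must agree with the previews, and Lemma 1 applies. The flags make the lemma usable, because on flagged objects the previews reveal nothing about the honest features. A coalition that evades these checks by volunteering too often is caught by a frequency count.

*Remark 1 (Scope):* We study the prediction stage and assume that training has produced a trusted model $(P,f)$. The necessity part of Theorem 1 and Theorem 3(a) also cover protocols trained on a finite independent sample, such as PAL, because a mediator can simulate that training.

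*Remark 2 (Disclosure):* Algorithm 1 shows the features of each queried object to the hub, so it does not meet the privacy goal of [1]. Theorem 3(c) reduces the exchange to two scalars for Gaussian linear models.

### E. Theoretical Justification

*Theorem 1:* Under Assumptions 1 and 2, the following are equivalent.

(i) The tasks are bindable by mediated protocols.

(ii) The tasks are bindable by plain protocols.

(iii) For every coalition $C$, $f_H(X)$ is almost surely a function of $(T_C(X_C),X_H)$.

(iv) For every $\delta>0$, there are $\kappa<\infty$ and an accurate scheme of the form of Algorithm 1 under which every strategy of every coalition satisfies
$$R_H\le\delta+\kappa R_C+o(1).\tag{2}$$

*Remark 3 (Competing entities):* Suppose that a coalition minimizes $R_C-\lambda R_H$ with $0\le\lambda\le1/(2\kappa)$. Any strategy that serves it at least as well as honesty has $R_C\le\lambda R_H+o(1)$. By (2), it has $R_H\le2\delta+o(1)$.

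The constant $\kappa$ may grow as $\delta$ decreases. The next result determines the worst-case growth for two entities with finite alphabets.

*Theorem 2:* Let $m=2$, let the alphabets be finite, and suppose that Assumption 2 and condition (iii) hold. There is $c=c(P,f)$ such that:

(a) For each $t\in(0,1/2]$, an accurate plain scheme guarantees $R_H\le c(t+R_C/t)+o(1)$.

(b) An accurate mediated scheme guarantees $R_H\le cR_C+o(1)$.

Moreover:

(c) Let $X_a,X_b$ be independent fair bits, let $f_a=f_b=X_aX_b$, and fix $\eta\in(0,1/4)$. These tasks satisfy the hypotheses above. Under every accurate plain scheme, however many messages it uses, one entity has a strategy with $R_C\le\eta+o(1)$ and $R_H\ge\sqrt\eta/4-o(1)$.

Taking $t=\sqrt\eta$ in (a) matches (c) up to a constant. A mediator therefore changes the strength of binding, although it does not change which tasks are bindable.

### F. Additive Learning

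As in [1], suppose that $f_j(X)=\sum_if_{i,j}(X_i)$, here with arbitrary square-integrable components. Then $f_C(u,\cdot)$ generates the same $\sigma$-field for every $u$, so the profile reduces to the belief. For $m=2$, define
$$\Delta_a=\mathbb E\operatorname{Var}(f_{b,a}(X_b)\mid S_b),\qquad \Delta_b=\mathbb E\operatorname{Var}(f_{a,b}(X_a)\mid S_a).$$

*Theorem 3:* Let the tasks be additive, and let Assumption 1 hold.

(a) For every $m$, $N$, and mediated protocol, each coalition has a strategy that leaves $R_C$ and the law of the others' observations as under honest play, and gives
$$R_H\ge\mathbb E\|f_H-\mathbb E(f_H\mid S_C,X_H)\|^2 .$$
For $m=2$, the right side is $\Delta_b$ when A deviates and $\Delta_a$ when B deviates.

(b) For $m=2$, there is a plain scheme whose honest risks tend to $(\Delta_a,\Delta_b)$ and that has the following property. For every strategy of A, there is $\theta\in[0,1]$ with
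$$G_a-R_a\le\theta(G_a-\Delta_a),\qquad G_b-R_b\ge\theta(G_b-\Delta_b)-o(1).\tag{3}$$
The same holds with A and B interchanged.

(c) If $X$ is a centered nondegenerate Gaussian vector and the tasks are linear, (b) is achieved with one real number sent in each direction per object, apart from the stop signal.

Thus $G_i-\Delta_i$ is exactly the gain that can be enforced. Whatever fraction of it an entity takes, it must give asymptotically at least that fraction in return.

## III. CASE STUDY

### A. The Simulated Regression Example of PAL

In [1, Sec. III-A], $(x_1,\dots,x_5)$ is a centered Gaussian vector with covariances $0.9^{|i-j|}$. Entity A holds $x_1,x_2,x_3$, and B holds $x_4,x_5$. The tasks are $f_a=x_1+\dots+x_5$ and $f_b=-2x_1-x_2+x_4+2x_5$. The coordinates form a Markov chain, so the two beliefs are equivalent to $x_3$ and $x_4$. Hence
$$G_b=\operatorname{Var}(2x_1+x_2\mid x_4)=8.6-2.268^2\approx3.456,$$
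$$\Delta_b=\operatorname{Var}(2x_1+x_2\mid x_3)=8.6-2.52^2\approx2.250 .$$
By redrawing $(x_1,x_2)$ given $x_3$, A withholds at least 65% of B's potential gain, invisibly and at no cost. The attack uses no knowledge of B's task, so neither blending nor task secrecy prevents it. Theorem 3(c) enforces the remaining 35%.

### B. Independent Features

Let $X_a,X_b$ be independent standard normals and $f_a=f_b=\phi(X_a+X_b)$. Beliefs are constant. If $\phi$ is a sigmoid, every value of $X_a$ asks for all of $X_b$. The profile is then constant, and the tasks are not bindable. If $\phi(z)=\max(z,0)$, the value $u$ asks for $\max(X_b,-u)$. This question determines $u$, so the tasks are bindable even though neither entity's features say anything about the other's.

## IV. CONCLUSION

Under a known model and Assumptions 1 and 2, an entity can be compelled to supply the part of its data that determines its belief and its question, and nothing more. Additive tasks leave only the belief, which limits every protocol for the setting of PAL. Three problems remain open here: strategic behavior during training, general binding with feature privacy, and the optimal rate in $N$.

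## APPENDIX A
## PROOF OF LEMMA 1

*Preliminaries.* By Assumption 1, we may choose $P_u$ to have, for every $u$, a jointly Borel density $r(u,\cdot)$ with respect to the law of $V$. Let $\mathcal H$ consist of the indicators of a countable algebra that generates the Borel sets of the space of $V$.

For $h\in\mathcal H$, take the $P_u$-conditional expectation of $h$ given $\lfloor2^lf_C(u,\cdot)\rfloor$, with value zero on null cells. Let $k^h(u,\cdot)$ be its upper limit as $l\to\infty$. Then $k^h(u,v)$ is a $[0,1]$-valued Borel function of $(u,f_C(u,v))$. By martingale convergence, $k^h(u,\cdot)=\Pi_uh$ for every $u$. The Borel functions
$$\tau_{h',h}(u)=P_u\big(h'\,k^h(u,\cdot)\big),\qquad h,h'\in\mathcal H,$$
determine $(P_u,\Pi_u)$ and are determined by it. We identify $T_C(u)$ with this sequence and $S_C(u)$ with $(P_uh)_{h\in\mathcal H}$.

We will use one approximation fact.

**(A)** Suppose a square-integrable vector $\zeta$ is a function of $(W,F)$, with $F$ Euclidean. Then $\zeta$ is approximated arbitrarily well in $L^2$ by $\varphi(W,F)$, where $\varphi$ is Lipschitz in its second argument uniformly in the first.

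Indeed, products of an indicator of $W$ and a bounded Lipschitz function of $F$ span a dense subspace.

*Proof:* Call a nonnegative function $\Psi$ of the query *controlled* if, for each $\gamma>0$, it is bounded by the right side of (1) for some $\kappa_0$ and some bounded $s$. Adding a constant makes $s$ nonnegative. The error $\rho$ is controlled. Sums and positive multiples of controlled quantities are controlled, and so are square roots, because $\sqrt\Psi\le\gamma+\Psi/\gamma$.

To show that $\Psi$ is controlled, it therefore suffices to bound it by an arbitrarily small constant, plus a controlled quantity, plus $\mathbb Ee(\hat U)-\mathbb Ee(U)$ for a bounded $e$. In particular, a term $\mathbb Ee(U)+\mathbb Ee(\hat U)$ is allowed whenever $e\ge0$ is bounded and $\mathbb Ee(U)$ is arbitrarily small.

*Step 1: beliefs.* Given $(U,\hat U)$, the law of $V$ is $P_U$. For $s(u,v)=(P_uh-h(v))^2$, this gives
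$$\mathbb Es(\hat U,V)-\mathbb Es(U,V)=\mathbb E(P_{\hat U}h-P_Uh)^2 .$$
So $\mathbb E|P_{\hat U}h-P_Uh|$ is controlled.

Take increasing finite partitions in the algebra that together generate it. For one such partition, let $e(u)\le2$ be the $L^1$ distance between $r(u,\cdot)$ and its cellwise average. By martingale and dominated convergence, $\mathbb Ee(U)$ tends to zero along the partitions. With $h$ ranging over the cell indicators,
$$\|P_u-P_{\hat u}\|_1\le e(u)+e(\hat u)+\sum_h|P_uh-P_{\hat u}h| .$$
Hence $D=\mathbb E\|P_U-P_{\hat U}\|_1$ is controlled. This step does not use $\rho$.

*Step 2: questions.* Fix $h\in\mathcal H$ and $\gamma>0$. By (A), there is a $[0,1]$-valued $\varphi$, $L$-Lipschitz in its second argument, with $\mathbb E|\varphi(U,f_C(U,V))-k^h(U,V)|\le\gamma$. Then $\psi=\varphi(U,\hat y)$ satisfies
$$\mathbb E|\psi-k^h(U,V)|\le\gamma+L\sqrt\rho .$$
Condition on $U=u$ and on the coalition's coins. The report $\hat u$ is now fixed, and $\psi$ is a function of $f_C(\hat u,v)$ defined for every $v$. Put
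$$k=k^h(u,\cdot),\quad\hat k=k^h(\hat u,\cdot),\quad\ell(u)=P_u(h-k)^2,\quad a=P_u|\psi-k|,\quad d=\|P_u-P_{\hat u}\|_1 .$$
The functions $h,k,\hat k,\psi$ take values in $[0,1]$. Also, $\hat k$ is the $P_{\hat u}$-projection of $h$ onto the functions of $f_C(\hat u,\cdot)$. Therefore
$$\begin{aligned}P_u(k-\hat k)^2&\le P_{\hat u}(\psi-\hat k)^2+2a+d\\&=P_{\hat u}(h-\psi)^2-\ell(\hat u)+2a+d\\&\le\ell(u)-\ell(\hat u)+4a+2d .\end{aligned}$$
The expectation of the last line is at most $4\gamma+4L\sqrt\rho+2D+\mathbb E\ell(U)-\mathbb E\ell(\hat U)$. So $\mathbb E\,P_U(k-\hat k)^2$ is controlled. Since
$$|\tau_{h',h}(u)-\tau_{h',h}(\hat u)|\le d+P_u|k-\hat k|,$$
each $\mathbb E|\tau_{h',h}(U)-\tau_{h',h}(\hat U)|$ is controlled.

*Step 3: profiles.* Take $q$ to be integer valued. It can be approximated in $L^1$ of the law of $U$ by a bounded Lipschitz function of finitely many coordinates $\tau$. Let $e$ be the absolute approximation error and $L'$ the Lipschitz constant. Summing over those coordinates,
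$$\mathbf 1\{q(u)\ne q(\hat u)\}\le e(u)+e(\hat u)+L'\sum_\tau|\tau(u)-\tau(\hat u)| .$$
This proves (1). If $q$ depends only on $S_C$, Step 2 is unnecessary and $\kappa_0=0$. ∎

## APPENDIX B
## PROOF OF THEOREM 1

The implications (iv)⇒(ii)⇒(i) are immediate.

### A. Necessity: (i) Implies (iii)

Suppose that (iii) fails for $C$. Write $T=T_C(U)$, so that
$$\Delta=\mathbb E\|f_H-\mathbb E(f_H\mid T,V)\|^2>0 .$$
Take any accurate mediated scheme. For each object, the coalition draws a fresh $\hat U$ from the law of $U$ given $T$, and runs the protocol honestly on $\hat U$.

Since $T$ determines $P_U$, the variables $U,\hat U,V$ are conditionally independent given $T$. Thus $(\hat U,V)\sim P$, and the execution has its honest law. Given all inputs and coins of this execution, the true $U$ still has its conditional law given $T$. It follows that $R_H\ge\Delta$.

Almost surely $T_C(\hat U)=T$. So, given $(U,\hat U)=(u,\hat u)$, we have $V\sim P_u=P_{\hat u}$ and
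$$\Pi_{\hat u}f_C(u,\cdot)=\Pi_uf_C(u,\cdot)=f_C(u,\cdot).$$
Hence $f_C(U,V)$ equals its conditional expectation given $(U,\hat U,f_C(\hat U,V))$. By (A), for any $\gamma>0$, it is within $\gamma$ in $L^2$ of some $\varphi(U,\hat U,f_C(\hat U,V))$ that is $L$-Lipschitz in its last argument.

The protocol gives the coalition estimates $\hat y$ of $f_C(\hat U,V)$ with average squared error $\varepsilon_N\to0$. By predicting $\varphi(U,\hat U,\hat y)$, it obtains $R_C\le(\gamma+L\sqrt{\varepsilon_N})^2$. For small $\gamma$ and large $N$, this is below any given $\eta$. Definition 1 therefore fails for $\delta<\Delta$.

### B. From One Object to Many

Consider an exchange for a single object with finitely many scores. Each score is computed by one party, and its second moment is bounded uniformly over the other parties' strategies. The *excess* of a score is its mean under a given strategy minus its honest mean. Let $\rho_C$ and $\rho_H$ be the total expected squared errors of $C$ and $H$ on this object. Suppose that every strategy of every coalition satisfies
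$$\rho_H\le\delta+\kappa\rho_C+\mathcal E,\tag{4}$$
where $\mathcal E$ is a fixed nonnegative combination of excesses of scores kept outside $C$.

Repeat the exchange with fresh coins and the ledger rule of Algorithm 1. Call an object *served* if no stop precedes it. Let $\theta$ be the expected fraction of served objects, and let $R^{\rm s}$ be their contribution to $R$.

*Lemma 2:* Under honest play, $\theta=1-O(N^{-1/3})$. Under every strategy, $R_H^{\rm s}\le\delta+\kappa R_C^{\rm s}+O(N^{-1/3})$.

*Proof:* Under honest play, each ledger is a stopped sum of independent centered variables. By Kolmogorov's inequality, it crosses $N^{2/3}$ with probability $O(N\cdot N^{-4/3})$.

Now let a coalition deviate. Given the entire history before a served object, its behavior on that object is a one-object strategy, so (4) holds conditionally. Sum over the served objects and take expectations. The excesses add up to the expected final values of ledgers kept outside $C$. Each final value is at most $N^{2/3}$ plus the largest absolute increment. The latter has expectation $O(\sqrt N)$ by the second-moment bound. Divide by $N$. ∎

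Whether an object is served is decided before it arrives. Therefore
$$R_H=R_H^{\rm s}+(1-\theta)\sum_{i\in H}G_i,\qquad R_C\ge R_C^{\rm s}+(1-\theta)G_C.\tag{5}$$
Under Assumption 2, (4) thus implies (2), with $\kappa$ replaced by the larger of $\kappa$ and $\max_C\sum_{i\in H}G_i/G_C$.

### C. Sufficiency: (iii) Implies (iv)

*Parameters.* Fix $\delta>0$. Linear combinations of indicators of product sets are dense in $L^2$. We can therefore choose the quantizers $q_i$ and a map $F$ such that
$$\mathbb E\|F(q_1(X_1),\dots,q_m(X_m))-f\|^2\le\delta .$$
By (iii), for each coalition we can likewise choose a finite-valued function $q_C$ of $T_C$ and a bounded $F^C$ such that
$$\mathbb E\|F^C(q_C(U),V)-f_H\|^2\le\delta .$$
Let $B\ge1$ bound the norms of $F$ and of all $F^C$.

Choose $t$ with $2mt(B^2+\mathbb E\|f\|^2)\le\delta$. The flags are independent of $X$, so honest previews satisfy
$$\mathbb E\|F(M)-f\|^2\le2\delta.\tag{6}$$
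For each $C$, apply Lemma 1 to $q_C$ with $\gamma=\delta/(4B^2K^m)$, obtaining $\kappa_0$ and $s$. Then choose $p$ so small that, for every $C$,
$$4B^2\big(1+K^m\|s\|_\infty t^{-m}\big)mp\le\delta.\tag{7}$$
Finally, given $\varepsilon>0$, clip predictions at a level $B'\ge B$ large enough that the honest error is at most $\varepsilon$.

*Scores.* Entity $i$ keeps the score $a_i=(\hat y_i-F_i(M))^2$. Clipping moves a value no farther from $F_i(M)$, so by (6) the honest means of these scores sum to at most $2\delta$.

For each coalition $C$, let $j=\min H$, and define three events:

- $\Xi$: an entity before $j$ volunteers. All such entities belong to $C$.
- $\Omega$: entity $j$ is the hub.
- $\nu$: all flags in $H$ equal one.

Write $\hat U$ for the reports that $j$ receives from $C$. Entity $j$ keeps the scores $\mathbf 1_\Xi$,
$$b_C=\frac{\mathbf 1_\Omega}{p_j}\|F_H(M)-F^C(q_C(\hat U),V)\|^2,\qquad c_C=\frac{\mathbf 1_{\Omega\cap\nu}}{p_jt^{|H|}}\,s(\hat U,V).$$
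As hub, $j$ is told $V$ and the flags, so it can compute them. Their honest means are at most $mp$, $6\delta$, and $\mathbb Es(U,V)$, respectively. All scores are bounded.

*One-object bound.* Let $C$ deviate, and put $Q=\|F_H(M)-F^C(q_C(U),V)\|^2\le4B^2$. By the triangle inequality,
$$\rho_H\le3\sum_{i\in H}\mathbb Ea_i+3\mathbb EQ+3\delta.\tag{8}$$
The coin with which $j$ decides to volunteer is independent of $(X,M,\Xi)$. So $\mathbb E(Q\mathbf 1_{\Xi^c})=\mathbb E(Q\mathbf 1_\Omega)/p_j$, and
$$\mathbb EQ\le4B^2\mathbb P(\Xi)+\mathbb Eb_C+4B^2\pi,\qquad\pi=\frac{\mathbb P\{\Omega,\ q_C(\hat U)\ne q_C(U)\}}{p_j}.\tag{9}$$

Let $\mathbb P'$ be the law conditioned on $\nu$ and on $j$'s coin saying "volunteer." Given that coin, the event in $\pi$ is determined by $U$, the coalition's coins, and $M_H$. Given $X$ and the coalition's coins, each value of $M_H$ has probability $K^{-|H|}$ under $\mathbb P'$ and at most one under $\mathbb P$. Hence
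$$\pi\le K^m\,\mathbb P'\{\Xi^c,\ q_C(\hat U)\ne q_C(U)\}.$$

Under $\mathbb P'$, we still have $X\sim P$, and $M_H$ is independent of $X$, so $M_H$ acts as a private coin. On $\Xi^c$, all that the coalition additionally learns before predicting is $f_C(\hat U,V)$. Define a query that copies the coalition on $\Xi^c$, and on $\Xi$ reports truthfully and predicts the answer. Its error is at most $\rho_C/(pt^m)$. Its mean score is at most $\mathbb Ec_C+\|s\|_\infty\mathbb P(\Xi)/t^m$. Lemma 1 gives
$$\pi\le K^m\Big[\gamma+\frac{\kappa_0\rho_C}{pt^m}+\mathbb Ec_C-\mathbb Es(U,V)+\frac{\|s\|_\infty}{t^m}\mathbb P(\Xi)\Big].\tag{10}$$

Combine (8)–(10), write the mean of each score as its honest mean plus its excess, and use (7). This yields
$$\rho_H\le33\delta+\frac{12B^2K^m\kappa_0}{pt^m}\,\rho_C+\mathcal E,\tag{11}$$
which has the form (4). Neither the constant term nor the coefficient of $\rho_C$ depends on $\varepsilon$.

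Apply Lemma 2 and (5), and let $\varepsilon\to0$ so slowly with $N$ that the remainders in Lemma 2 still vanish. The resulting scheme is accurate and satisfies (2) with $33\delta$ in place of $\delta$. Since $\delta$ was arbitrary, (iv) follows. ∎

## APPENDIX C
## PROOF OF THEOREM 2

Delete feature values of probability zero, and let $B$ bound $|f_a|$ and $|f_b|$. In (a) and (b), predictions are clipped to $[-B,B]$.

*An exact form of Lemma 1.* Let $C$ be either entity, and let $\mathcal V$ be the other's alphabet. Define
$$e(u,\hat u)=\min_\varphi P_u\big(f_C(u,\cdot)-\varphi(f_C(\hat u,\cdot))\big)^2 .$$
Let $n(u)$ be the number of values of $f_C(u,\cdot)$ on the support of $P_u$. Put $s(u,v)=n(u)+c_1\|P_u-\mathbf 1_v\|_2^2$, where $\mathbf 1_v$ is the point mass at $v$. For large enough $c_1$ and $\kappa_0$,
$$\mathbf 1\{T_C(\hat u)\ne T_C(u)\}\le\kappa_0e(u,\hat u)+P_us(\hat u,\cdot)-P_us(u,\cdot).\tag{12}$$
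To see this, note that the right side equals
$$\kappa_0e(u,\hat u)+c_1\|P_u-P_{\hat u}\|_2^2+n(\hat u)-n(u).$$
Choose the constants so that each of the first two terms is at least $|\mathcal V|+1$ whenever it is nonzero. If both vanish, the beliefs agree and the partition at $\hat u$ refines the partition at $u$. Then $n(\hat u)-n(u)\ge0$, with equality only if the partitions agree. This proves (12). Since every query has $\rho\ge\mathbb Ee(U,\hat U)$, (1) holds with $q=T_C$ and $\gamma=0$.

*Proof of (b).* The mediator collects both reports, returns the two task values, and keeps the score $s$ for each entity. By (iii), the honest entity's prediction is exact whenever the other reports its true profile. So (12) gives (4) with $\delta=0$. Apply Lemma 2 and (5).

*Proof of (a).* Use Algorithm 1 with A as entity 1, with $p=t$, and with A's preview omitted. B's preview $M$ uses the index $q(X_b)\in\{1,\dots,K\}$ of its profile. By (iii), $f_a=F(X_a,q(X_b))$ almost surely for some $F$. By Lemma 2 and (5), it suffices to prove (4) with $\delta=O(t)$ and $\kappa=O(1/t)$.

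Suppose that B deviates. Let $\Omega$ be the event that A is the hub, and let $\hat X_b$ be B's report. Since $\Omega$ is independent of $(X,M)$,
$$\mathbb P\{\hat y_a\ne f_a\}\le\mathbb P\{\hat y_a\ne F(X_a,M)\}+\mathbb P\{M\ne q(\hat X_b)\mid\Omega\}+\mathbb P\{q(\hat X_b)\ne q(X_b)\mid\Omega\}.$$
The first two terms are means of scores that A can keep, each with honest mean at most $t$. Given $\Omega$, B makes a query with error at most $\rho_b/t$. By (12), the third term is at most $\kappa_0\rho_b/t$ plus the excess of $\mathbf 1_\Omega s(\hat X_b,X_a)/t$. Multiplying by $4B^2$ gives (4).

Suppose that A deviates, and write $U=X_a$ and $V=X_b$. Inequality (4) is linear in the strategy, so we may take the strategy to be deterministic. Call a pair $(u,k)$ *regular* if $P_u\{q(V)=k\}>0$. Let $w$ be the smallest of these positive probabilities. An *exception* occurs if A volunteers, or if it reports a $\hat U$ for which $(\hat U,M)$ is not regular. B keeps the score
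$$\sigma=\frac Kt\,\mathbf 1\{\xi_b=1,\text{ no exception}\}\,s(\hat U,V)+c_2\mathbf 1\{\text{exception}\},\qquad c_2=\frac{2(1+\|s\|_\infty)}{w}.$$
Call $(u,k)$ *bad* if, on seeing $U=u$ and $M=k$, A causes an exception or reports a false profile. Consider the contribution of a regular pair, divided by $\mathbb P(U=u)$.

- With an exception, it contributes at least $c_2(1-t)w\ge1+\|s\|_\infty$ to $\mathbb E\sigma$.
- With a report $\hat u$ and no exception, it contributes $P_us(\hat u,\cdot)$ to $\mathbb E\sigma$. Through the event $\xi_b=1$, it also contributes at least $(t/K)e(u,\hat u)$ to $\rho_a$.

The other pairs contribute nonnegative amounts. Put $s_0=\sum_{(u,k)\text{ regular}}\mathbb P(U=u)P_us(u,\cdot)$. By (12),
$$\mathbb E\sigma+\frac{\kappa_0K}{t}\rho_a\ge s_0+\sum_{(u,k)\text{ regular, bad}}\mathbb P(U=u)\ge s_0+\mathbb P\{(U,M)\text{ is regular and bad}\}.$$
The pair $(U,M)$ is irregular with probability at most $t$. An honest A causes an exception with probability at most $2t$, so the honest mean of $\sigma$ is at most $s_0+2c_2t$. Therefore
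$$\mathbb P\{(U,M)\text{ is bad}\}\le(1+2c_2)t+\kappa_0K\rho_a/t+(\text{excess of }\sigma).$$
By (iii), B predicts exactly unless the pair is bad. Multiplying by $4B^2$ gives (4).

*Proof of (c).* The bit 0 asks the trivial question, and the bit 1 asks for the other bit. So (iii) holds, and $G_a=G_b=1/8$. Let $r=\sqrt\eta<1/2$, and let $\varepsilon=o(1)$ bound both honest risks.

An entity's *state* consists of its coins and its data so far. In an honest run, the two states are independent given the transcript, because each message depends only on the transcript and its sender's state. Let $\alpha$ and $\beta$ be the conditional probabilities, given the transcript, that the current bits of A and B are zero. Both equal $1/2$ when an object arrives. Only A's messages change $\alpha$, and only B's messages change $\beta$.

For a given object, let $E_b$ be the event that, before the predictions, $\alpha$ is the first of the two to fall to $r$ or below. At that moment, $\beta>r$. Define $E_a$ symmetrically, and let $E_0$ be the event that neither occurs. A's honest error on this object is at least
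$$\mathbb E\big[\mathbf 1_{E_0}(1-\alpha)\beta(1-\beta)\big]\ge r\,\mathbb P(E_0,\ X_a=X_b=1).$$
Write $\bar{\mathbb P}$ for probabilities averaged over the $N$ objects. Since $\mathbb P(X_a=X_b=1)=1/4$, we may assume by symmetry that
$$\bar{\mathbb P}(E_b,\ X_a=X_b=1)\ge\frac18-\frac{\varepsilon}{2r}.\tag{13}$$

B now runs its honest program on a virtual state. For each new object, the virtual bit $Z$ starts equal to $X_b$. When $E_b$ occurs, B changes $Z$ from 1 to 0 with probability $r$, and from 0 to 1 with probability $r(1-\beta)/\beta<1$. It then redraws the rest of the virtual state from its honest conditional law given the transcript and the new $Z$.

This operation preserves the law of the virtual state given the transcript and A's state. By induction, A's state, the transcript, and the virtual state have their honest joint law at all times.

B predicts 0 if $X_b=0$, the virtual prediction if $X_b=Z=1$, and 1 if $X_b=1$ and $Z=0$. The last case causes an error with probability $\mathbb E[\mathbf 1_{E_b}\,r(1-\beta)\alpha]\le r^2$. So $R_b\le\varepsilon+\eta$.

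A's predictions have average squared distance at most $\varepsilon$ from $X_aZ$. The two kinds of change are equally likely given the transcript and $X_a$, so (13) gives
$$\bar{\mathbb P}(X_aZ\ne X_aX_b)=2r\,\bar{\mathbb P}(E_b,\ X_a=X_b=1)\ge r/4-\varepsilon .$$
By the triangle inequality, $R_a\ge\sqrt\eta/4-o(1)$. ∎

## APPENDIX D
## PROOF OF THEOREM 3

*Proof of (a).* Write $f_C(u,v)=\varphi(u)+\psi(v)$. For each object, the coalition draws $\hat U$ from the law of $U$ given $S_C(U)$ and runs the protocol on $\hat U$. As in the necessity proof in Appendix B, the execution has its honest law, and the stated lower bound on $R_H$ holds. The coalition adds $\varphi(U)-\varphi(\hat U)$ to the protocol's output $\hat y$. Its error is then $\hat y-f_C(\hat U,V)$, which has the honest law.

*Proof of (b).* Put $g_a=\mathbb E(f_{b,a}\mid S_b)$ and $g_b=\mathbb E(f_{a,b}\mid S_a)$. Each honest entity first replaces its features by a fresh conditional draw with the same belief. Replacing one or both preserves $P$ and the values of $g_a$ and $g_b$.

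The entities run the exchange of Appendix B on these features for the tasks $(g_a,g_b)$. Each adds its own true component $f_{i,i}(X_i)$ to the estimate $\hat g_i$ that it obtains. Here every $q_C$ can be chosen as a function of the belief, so (11) holds with $\kappa_0=0$. Let $\delta\to0$ slowly with $N$. By Lemma 2, under any strategy of A, the served objects contribute $o(1)$ to the average of $\mathbb E(\hat g_b-g_b)^2$.

Since $\mathbb E(g_b-f_{a,b})^2=\Delta_b$, the triangle inequality and (5) give
$$R_b\le\theta\Delta_b+(1-\theta)G_b+o(1).$$
On a served object, A's observations before predicting are conditionally independent of $X_b$ given $S_b$. Its expected squared error on that object is therefore at least $\Delta_a$, and
$$R_a\ge\theta\Delta_a+(1-\theta)G_a .$$
These two bounds are (3), and the same argument applies when B deviates. Under honest play, both pairs of bounds hold and $\theta\to1$, so the risks tend to $(\Delta_a,\Delta_b)$.

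*Proof of (c).* The belief $S_a$ is equivalent to the linear statistic $\mathbb E(X_b\mid X_a)$. Hence $g_b=\mathbb E(\lambda^\top X_b\mid X_a)$ for some vector $\lambda$. Likewise, $g_a=\mathbb E(\mu^\top X_a\mid X_b)$ for some $\mu$.

For a small $\omega>0$, B sends $W=g_a+\omega\zeta$, where $\zeta$ is a private standard normal. A replies with $g_b$. Each entity clips the number it receives to obtain $\hat g_i$. Define
$$J_a=\mu^\top X_a,\qquad J_b=\lambda^\top X_b-\frac{\operatorname{Cov}(\lambda^\top X_b-g_b,\ g_a)}{\omega}\,\zeta .$$
Entity $i$ can compute $J_i$, and $\mathbb E(J_a\mid X_b)=g_a$. The centered Gaussian variable $J_b-g_b$ is uncorrelated with $X_a$ and with $W$, so $\mathbb E(J_b\mid X_a,W)=g_b$.

Thus, given everything that the sender of $\hat g_i$ knows when it speaks, $J_i$ has mean $g_i$. Under every strategy of the sender, the score
$$\hat g_i^2-2\hat g_iJ_i+\mathbb Eg_i^2$$
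therefore has mean $\mathbb E(\hat g_i-g_i)^2$. Its second moment is uniformly bounded because $\hat g_i$ is clipped. For small $\omega$ and a large clipping level, its honest mean is at most $\delta$. This is (4) for the tasks $(g_a,g_b)$ with $\kappa=0$. Honest messages about the current object depend on the features only through the beliefs, so the remainder of the proof of (b) applies. ∎
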